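# Finite Certificates of Solvability for $P_0$-Functions: Some Applications to Complementarity Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when finitely many approximate values of a continuous $P_0$-function on $\mathbf R^n_+$ force its complementarity problem to be solvable, and how many values are needed. For a real-analytic $P$-function with a positive solution we prove an alternative: either no finite number is enough, or $2^{n+1}-2$ values are. An explicit reducibility condition decides which case occurs. A local version holds at regular solutions of analytic $P_0$-problems. For linear problems defined by a $P$-matrix without zero entries, $2^n-1$ values always suffice. For an irreducible Minkowski matrix and a negative constant term, exactly $2^n-1$ are needed.

**Key words:** Complementarity problem, $P_0$-function, Certificate of solvability, Vertical block matrix

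## 1. Introduction

A few existence theorems of complementarity theory use the values of the function at only finitely many points. Moré [11] proved that a continuous monotone problem is solvable if it has one strictly feasible point. This fails for $P_0$-functions. Using the exceptional families of [6], Isac and Carbone [7, Theorem 12] found a substitute: a continuous $P_0$-problem is solvable if it has a nonzero feasible point on each of the $n$ coordinate axes. Many solvable problems have no such points. It is therefore natural to ask *for which $P_0$-problems solvability follows from the values at some finite set of points, and how large this set must be.* The values will be known only up to a small error, since otherwise a solution would be a trivial answer.

Our main result (Theorem 5 and Corollary 6) concerns real-analytic functions and regular solutions. Near such a solution, either no finite set will do, or a set of at most $2^{n+1}-2$ points will. The first case occurs exactly when the problem is reducible, in a sense defined below. For a positive solution the alternative is global. In Section 4 we prove that $2^n-1$ points are necessary for fixed point problems of contractions in the maximum norm which are bounded below by a positive vector. In Section 5 we obtain the exact value $2^n-1$ for a class of linear problems. This shows that the general upper bound is optimal up to a factor of two.

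Apart from [7, 11], the closest work we know is that of Lemmens, Lins and Nussbaum [9], who detect fixed points of *nonexpansive* maps from finitely many values. In the maximum norm their test requires all $2^n$ sign patterns of $x-T(x)$, wherever these occur [9, Proposition 4.2]. For $P_0$-functions the positions of the points matter as well, and a finite test may not exist even for an affine strongly monotone function. The validation method of Alefeld, Chen and Potra [1] is of a different kind, since it uses interval enclosures over a whole box.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ and $e=(1,\dots,1)$, let $e_i$ be the unit vectors, and let $\|\cdot\|$ be the maximum norm. Vector inequalities are componentwise, and $x_B=(x_i)_{i\in B}$. Neighbourhoods are relative to $\mathbf R^n_+$. For $f:\mathbf R^n_+\to\mathbf R^n$ we consider the problem

$$NCP(f):\quad\text{find } x\ge0 \text{ such that } f(x)\ge0 \text{ and } \langle x,f(x)\rangle=0 .$$

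We call $i$ a *good index* for $f$ at the pair $x,y$ if

$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)(f_i(x)-f_i(y))\ge0 .$$

The function $f$ is a *$P_0$-function* if every pair $x\ne y$ has a good index. It is a *$P$-function* if the inequality can always be made strict [12].

If $f$ is a $P_0$-function and $\pi(x)=(\pi_1(x_1),\dots,\pi_n(x_n))$ with each $\pi_i:\mathbf R_+\to\mathbf R_+$ nondecreasing, then $f\circ\pi$ is a $P_0$-function. Indeed, a good index for $f$ at $\pi(x),\pi(y)$ serves when these points differ. Otherwise any $i$ with $x_i\neq y_i$ serves.

Two classical theorems will be used.

**THEOREM** (Hartman–Stampacchia, see [5]). *If $g$ is continuous on a compact box $K$, there is $x\in K$ with $(y_i-x_i)g_i(x)\ge0$ for all $y\in K$ and $i\in N$.*

**THEOREM** (Invariance of domain, see [10]). *A continuous one-to-one map from an open subset of $\mathbf R^d$ into $\mathbf R^d$ is a homeomorphism onto an open set.*

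**DEFINITION 1.** Let $f$ be a continuous $P_0$-function. A finite set $S\subset\mathbf R^n_+$ is a *certificate* for $f$ if there is $\varepsilon>0$ such that $NCP(g)$ is solvable for every continuous $P_0$-function $g$ satisfying

$$\|g(u)-f(u)\|<\varepsilon\quad\text{for all }u\in S .$$

We write $c(f)$ for the least size of a certificate, and $c(f)=\infty$ if there is none.

## 3. Main results

Throughout this section $f$ is a continuous $P_0$-function on $\mathbf R^n_+$.

**DEFINITION 2.** If no component of $f(u)$ is zero, the *shadow* of $u$ is

$$\Sigma(u)=\{x\ge0:\ (x_i-u_i)f_i(u)\ge0\ \text{ for all } i\in N\}.$$

All our certificates come from the following elementary test. It is a coordinatewise form of Karamardian's condition [8], and it uses the $P_0$-property in the same way as [7, Theorem 12].

**THEOREM 1.** *Let $S$ be a finite set on which no component of $f$ vanishes, and suppose that $V=\mathbf R^n_+\setminus\bigcup_{u\in S}\Sigma(u)$ is bounded. Let $g$ be a continuous $P_0$-function whose components have the same signs as those of $f$ on $S$. Then $NCP(g)$ is solvable, and all its solutions lie in $V\cup S$. In particular, $S$ is a certificate for $f$.*

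*Proof.* Let $u\in S$ and $x\in\Sigma(u)\setminus\{u\}$. A good index $i$ for $g$ at $x,u$ satisfies

$$(x_i-u_i)g_i(x)\ge(x_i-u_i)g_i(u)>0. \tag{1}$$

Hence $x$ does not solve $NCP(g)$. Now take $R$ with $V\cup S\subset[0,R)^n$, and let $x$ be given by the Hartman–Stampacchia theorem on $[0,R]^n$. By (1), $x\in V\cup S$. Thus every $x_i<R$, and $x$ solves $NCP(g)$. □

**REMARK.** If $a_j>0$ and $f(a_je_j)>0$, then $\Sigma(a_je_j)=\{x\geq 0:x_j\ge a_j\}$. So $n$ such points form a certificate. If only $f(a_je_j)\ge0$, we apply this to $f+\delta e$ and let $\delta\to0$. The solutions stay in $\prod_j[0,a_j]$, and we recover [7, Theorem 12].

Let $x^*$ be a solution of $NCP(f)$ with $x^*+f(x^*)>0$. Put

$$I=\{i:x^*_i>0\},\qquad J=N\setminus I,\qquad m=|I|.$$

**DEFINITION 3.** Such a solution is *regular* if the map $\Phi(x)=(f_I(x),x_J)$ is one-to-one on a neighbourhood of $x^*$.

The injectivity is automatic for $P$-functions. It also holds if $f$ is $C^1$ near $x^*$ and the block $f'(x^*)_{II}$ is nonsingular.

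For $k\in N$ let $E_k$ be the face $\{x\ge0: x_j=0\text{ for } j\in J\setminus\{k\}\}$. For a nonempty $B\subset I\setminus\{k\}$, a *flat of type* $(k,B)$ is a set $\{x\in E_k:x_B=z\}$ with $z$ fixed.

**DEFINITION 4.** We say that $f$ is *reducible at* $x^*$ if, for some type $(k,B)$, $f_B$ vanishes identically on the flat of this type through $x^*$.

We say that $f$ satisfies *condition* $(\Gamma)$ *at* $x^*$ if there is a neighbourhood $U$ of $x^*$ with the following property: for no type $(k,B)$ and no flat $L$ of that type does $f_B$ vanish on a nonempty relatively open subset of $L\cap U$.

**THEOREM 2.** *Let $x^*$ be a regular solution at which $f$ satisfies $(\Gamma)$. Then every neighbourhood of $x^*$ contains a certificate with at most*

$$2^{m+1}+n-m-2\ \le\ 2^{n+1}-2$$

*points. Moreover, for every continuous $P_0$-function $g$ with the same signs as $f$ at these points, $NCP(g)$ is solvable and all its solutions lie in that neighbourhood.*

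To prepare the proof, let $U=\{x\ge0:\|x-x^*\|<\rho\}$. We take $\rho$ so small that $U$ lies in the given neighbourhood, $x_I>0$ and $f_J>0$ on $U$, $\Phi$ is one-to-one on $U$, and $(\Gamma)$ holds with this $U$. Put

$$\Omega_k=\{x\in U\cap E_k:x_k>0\}.$$

This is an open subset of $\mathbf R^{I\cup\{k\}}$. By invariance of domain, $\Phi$ maps it homeomorphically onto an open subset of $\mathbf R^{I\cup\{k\}}$.

**LEMMA 3.** *Let $k\in N$, $B\subset I\setminus\{k\}$ and $A\subset I$. Let $W$ be an open subset of $\Omega_k$ containing a zero of $f_B$. Then there is a nonempty $S\subset W$ with $|S|\le2^{|B\setminus A|}$, on which no component of $f_B$ vanishes, such that:*

(a) *$(x^*_i-u_i)f_i(u)>0$ for all $u\in S$ and $i\in A\cap B$;*

(b) *for each $z\in\mathbf R^n$, some $u\in S$ satisfies $(z_i-u_i)f_i(u)>0$ for all $i\in B\setminus A$.*

*Proof.* We use induction on $|B|$. If $B=\emptyset$, any one point of $W$ will do.

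Let $B\ne\emptyset$ and $Z=\{x\in W:f_B(x)=0\}$. Through $\Phi$, the set $Z$ is homeomorphic to a nonempty open subset of $\mathbf R^d$, where $d=|I\cup\{k\}|-|B|$. If $x_B$ were constant on $Z$, then $Z$ would lie in a flat of type $(k,B)$, which also has dimension $d$. By invariance of domain $Z$ would be open in this flat, contrary to $(\Gamma)$. Hence there are $i\in B$ and $a,b\in Z$ with $a_i<b_i$.

Put $B'=B\setminus\{i\}$. Since $\Phi$ is open on $\Omega_k$, every point of $Z$ is a limit of points of $W$ at which $f_{B'}=0$ and $f_i$ has either prescribed sign.

Suppose that $i\in A$. One of $a_i,b_i$ differs from $x^*_i$. So the open set $\{x\in W:(x^*_i-x_i)f_i(x)>0\}$ contains a zero of $f_{B'}$, and we apply the induction hypothesis to it.

Suppose that $i\notin A$. Choose $t$ with $a_i<t<b_i$. Each of the open sets

$$W^+=\{x\in W:x_i<t,\ f_i(x)>0\},\qquad W^-=\{x\in W:x_i>t,\ f_i(x)<0\}$$

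contains a zero of $f_{B'}$. The induction hypothesis gives sets $S^\pm\subset W^\pm$, and we take $S=S^+\cup S^-$. For (b), use $S^+$ when $z_i\ge t$ and $S^-$ when $z_i<t$. □

*Proof of Theorem 2.* We may suppose that $I=\{1,\dots,m\}$.

First let $k\in J$. The map $(y,t)\mapsto(f_I(y+|t|e_k),t)$, with $y\in\mathbf R^I$, is continuous and one-to-one near $(x_I^*,0)$. Its image therefore contains $(0,t)$ for small $t>0$, so $f_I$ has a zero in $\Omega_k$. Lemma 3 with $A=B=I$ gives one point $u^k\in\Omega_k$ with $(x^*_i-u^k_i)f_i(u^k)>0$ for all $i\in I$.

Choose $\varepsilon_m\in(0,\rho)$ so that, for every $k\in J$, these inequalities persist when $x^*_i$ is moved by at most $\varepsilon_m$. Since $f_J(u^k)>0$,

$$\Sigma(u^k)\supset\{z\ge0:\ \|z_I-x^*_I\|\le\varepsilon_m,\ z_k\ge\rho\}. \tag{2}$$

Next we treat $s=m,m-1,\dots,1$ in turn. Given $\varepsilon_s$, consider the two open sets

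$$\{x\in\Omega_s:\ |x_s-x^*_s|<\varepsilon_s,\ \pm f_s(x)>0\}.$$

Each contains a zero of $f_{I\setminus\{s\}}$, because $x^*\in\Omega_s$ and $\Phi$ is open there. Apply Lemma 3 to each of them with $B=I\setminus\{s\}$ and $A=\{1,\dots,s-1\}$. We obtain sets $S_s^\pm$ with at most $2^{m-s}$ points each. If $s>1$, choose $\varepsilon_{s-1}\in(0,\varepsilon_s]$ so that the inequalities (a) for $S_s^\pm$ persist when $x_i^*$ is moved by at most $\varepsilon_{s-1}$.

Let $S$ consist of all the points $u^k$ and all the sets $S^\pm_s$. No component of $f$ vanishes on $S$, and

$$|S|\le n-m+2\sum_{s=1}^m2^{m-s}=2^{m+1}+n-m-2 .$$

We show that every $z\in\mathbf R^n_+\setminus U$ lies in a shadow. If $|z_s-x^*_s|<\varepsilon_s$ for all $s\in I$, then $z_k\ge\rho$ for some $k\in J$, and (2) applies.

Otherwise take the least $s$ with $|z_s-x^*_s|\ge\varepsilon_s$. In $S_s^+$ or $S_s^-$, according to the sign of $z_s-x_s^*$, choose the point $u$ given by (b). The inequality $(z_i-u_i)f_i(u)\ge0$ then holds:

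- for $i<s$, because $|z_i-x^*_i|<\varepsilon_i\le\varepsilon_{s-1}$;
- for $i=s$, because $|u_s-x^*_s|<\varepsilon_s$ and $f_s(u)$ has the sign of $z_s-x_s^*$;
- for $s<i\le m$, by (b);
- for $i\in J$, because $u_i=0$ and $f_i(u)>0$.

Thus $z\in\Sigma(u)$. Since $V\cup S\subset U$, Theorem 1 completes the proof. □

**REMARK.** Suppose that $f$ is $C^1$ near a solution with $x^*+f(x^*)>0$. If $f'(x^*)_{II}$ is nonsingular and irreducible, and $f'(x^*)_{IJ}$ has no zero column, then Theorem 2 applies. Indeed, for each type $(k,B)$, some derivative $\partial f_i/\partial x_l$ with $i\in B$ and $l\in(I\cup\{k\})\setminus B$ is nonzero near $x^*$.

We turn to the obstruction. Its proof widens the flat into a thin slab which misses the given points, and removes the solution inside that slab.

**THEOREM 4.** *Let $x^*$ be a solution with $x^*+f(x^*)>0$ at which $f$ is reducible. Then some neighbourhood of $x^*$ contains no certificate. If $x^*>0$, then $c(f)=\infty$.*

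*Proof.* Let $(k,B)$ be as in Definition 4. Put $D=J\setminus\{k\}$ and $C=N\setminus(B\cup D)$, so that $k\in C$.

If $D\ne\emptyset$, let $K$ be a compact box which is a neighbourhood of $x^*$ and on which $f_D>0$. If $D=\emptyset$, as happens when $x^*>0$, let $K=\mathbf R^n_+$. We prove that $K$ contains no certificate.

Let $h$ be the composition of $f$ with the projection onto $K$. It is a continuous $P_0$-function, equal to $f$ on $K$, and

$$h_B(x)=0\quad\text{whenever } x_B=x^*_B \text{ and } x_D=0 .$$

There are constants $0<\alpha\le\beta$ with $\alpha\le h_j\le\beta$ for all $j\in D$.

*Construction.* Let $S\subset K$ be finite and let $\varepsilon>0$. Choose $w\in\mathbf R^B$, $w>0$, different from every $u_B$ with $u\in S$, and put $\nu(x)=\|x_B-w\|$. Choose $\eta>0$ such that $\nu>\eta$ on $S$. Define

$$\pi_i(t)=\big(x^*_i+(t-w_i-\eta)^+-(w_i-\eta-t)^+\big)^+\qquad(i\in B),$$

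together with $\pi_j(t)=(t-\eta)^+$ for $j\in D$ and $\pi_l(t)=t$ for $l\in C$. For $i\in B$ we have $\pi_i(t)=x_i^*$ exactly when $|t-w_i|\le\eta$.

The function $H=h\circ\pi$ is a continuous $P_0$-function. The map $\pi$ moves points by at most $\|w-x_B^*\|+\eta$. So we may choose $w$ and $\eta$ such that $\|H-f\|<\varepsilon/2$ on $S$. Put

$$\ell=\frac\beta\eta,\qquad\theta=\frac{\alpha}{2\ell}<\eta,\qquad \lambda(x)=\Big(1-\frac{\max\{\nu(x),\|x_D\|\}}{\theta}\Big)^+,$$

where $\|x_D\|=0$ if $D=\emptyset$. For $\delta>0$ define the continuous function $g$ by

$$\begin{aligned}
g_i(x)&=H_i(x)+\delta(x_i-w_i), && i\in B,\\
g_j(x)&=\min\{H_j(x),\ \ell(\nu(x)+x_j)\}, && j\in D,\\
g_l(x)&=(1-\lambda(x))H_l(x)-\lambda(x), && l\in C.
\end{aligned}$$

For $j\in D$ we have $g_j(x)=H_j(x)$ if $\nu(x)>\eta$ or $x_j>\eta$. Also $\lambda=0$ on $S$. Hence $\|g-f\|<\varepsilon$ on $S$ when $\delta$ is small.

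We need the following fact.

$(*)$ *If $\nu(x)\le\eta$, $\|x_D\|\le\eta$, $\|y_D\|\le\eta$ and $y_B\ne x_B$, then $(y_i-x_i)(g_i(y)-g_i(x))>0$ for some $i\in B$.*

Here $H_B(x)=0$. If $\nu(y)\le\eta$, then also $H_B(y)=0$, and the term with $\delta$ gives the claim. If $\nu(y)>\eta$, then $\pi(y)=(z,y_C,0)$ with $z\ne x^*_B$. Compare this point with $(x^*_B,y_C,0)$, where $h_B$ vanishes. We find $i\in B$ with $z_i\ne x^*_i$ and $(z_i-x^*_i)H_i(y)\ge0$. Since $\pi_i(x_i)=x_i^*$, the difference $y_i-x_i$ has the sign of $z_i-x^*_i$. This proves $(*)$.

*The function $g$ is a $P_0$-function.* Let $x\ne y$. Suppose first that $\lambda$ is positive at one of these points, say at $x$. Then $g_j(x)=\ell(\nu(x)+x_j)<\alpha$ for all $j\in D$.

If $y_j>\eta$ for some $j\in D$, then $y_j>x_j$ and $g_j(y)\ge\alpha$, so $j$ is good. Otherwise $\|y_D\|\le\eta$, and there are three cases.

- If $y_B\ne x_B$, we use $(*)$.
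- If $y_B=x_B$ and $y_j\ne x_j$ for some $j\in D$, then $j$ is good. Indeed, $\nu(y)=\nu(x)$, and $g_j(y)$ lies between $\min\{\alpha,\ell(\nu(x)+y_j)\}$ and $\ell(\nu(x)+y_j)$.
- If $x$ and $y$ differ only in $C$, then $\lambda(x)=\lambda(y)$, and a good index for $H$ is good for $g$.

Suppose now that $\lambda(x)=\lambda(y)=0$. If $\pi(x)\ne\pi(y)$, take a good index $i$ for $h$ at these points, say with $\pi_i(x_i)<\pi_i(y_i)$. Then $x_i<y_i$ and $H_i(x)\le H_i(y)$. This gives $g_i(x)\le g_i(y)$ at once for $i\in B\cup C$. For $i\in D$ we have $y_i>\eta$, so $g_i(x)\le H_i(x)\le H_i(y)=g_i(y)$.

If $\pi(x)=\pi(y)$, then $H(x)=H(y)$ and $x_C=y_C$. Any $i\in B$ with $x_i\ne y_i$ is good. If there is none, then $\nu(x)=\nu(y)$, and any $j\in D$ with $x_j\ne y_j$ is good.

*The problem $NCP(g)$ has no solution.* Let $y$ be a solution. For $j\in D$, $y_j>0$ would imply $g_j(y)>0$, so $y_D=0$. Suppose that $y_B\ne w$, and apply $(*)$ with $x=(w,y_C,0)$, where $g_B(x)=0$. We get $(y_i-w_i)g_i(y)>0$ for some $i\in B$. Since $g(y)\ge0$, both $y_i$ and $g_i(y)$ are positive, which is impossible. Hence $y_B=w$. But then $\lambda(y)=1$ and $g_k(y)=-1$, a contradiction. Thus $S$ is not a certificate. □

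**THEOREM 5.** *Let the $P_0$-function $f$ be real-analytic on an open set containing $\mathbf R^n_+$, and let $x^*$ be a regular solution. The following statements are equivalent:*

(i) *every neighbourhood of $x^*$ contains a certificate;*

(ii) *every neighbourhood of $x^*$ contains a certificate with at most $2^{m+1}+n-m-2$ points;*

(iii) *$f$ is not reducible at $x^*$.*

*If $x^*>0$, they are also equivalent to $c(f)<\infty$.*

*Proof.* By Theorems 2 and 4, it suffices to show that (iii) implies $(\Gamma)$. Suppose that $(\Gamma)$ fails. There are finitely many types. So, for one type $(k,B)$, there are flats $\{x\in E_k:x_B=z^r\}$ with $z^r\to x^*_B$, on each of which $f_B$ vanishes on a nonempty relatively open set. By analyticity $f_B$ vanishes on the whole of each flat. By continuity it vanishes on the flat through $x^*$, contrary to (iii). □

**COROLLARY 6.** *Let $f$ be a real-analytic $P$-function with a solution $x^*>0$. Exactly one of the following holds:*

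(a) *$c(f)\le2^{n+1}-2$;*

(b) *$c(f)=\infty$, and there is a nonempty proper subset $B\subset N$ such that $f_B(x)=0$ for all $x\geq0$ with $x_B=x^*_B$.*

*For $f(x)=Mx+q$, case* (b) *occurs if and only if the matrix $M$ is reducible.*

*Proof.* The solution is regular, so Theorem 5 applies with $I=N$. In the affine case, the condition in (b) says that $M_{B,N\setminus B}=0$. □

**EXAMPLE.** For $n\ge2$, the function $f(x)=x-e$ has no certificate, although it is strongly monotone.

## 4. Application to fixed point problems

We now prove that exponentially many points can be necessary. The idea of exploiting a missing sign pattern appears in [9, Proposition 4.7]. There the sample points are chosen together with the counterexample. Here both the function and the points are prescribed, and the boundary of the orthant must be respected.

**THEOREM 7.** *Let $T:\mathbf R^n_+\to\mathbf R^n$ satisfy*

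$$\|T(x)-T(y)\|\le\kappa\|x-y\|,\qquad T(x)\ge\gamma e,$$

*where $\kappa<1$ and $\gamma>0$. Put $f(x)=x-T(x)$. For every $\sigma\in\{-1,1\}^n$ other than $-e$, each certificate for $f$ contains a point $u$ with $\sigma_if_i(u)>0$ for all $i$. In particular, $c(f)\ge2^n-1$.*

*Proof.* We use two properties of $f$:

$$|a_i-b_i|=\|a-b\|>0\ \Longrightarrow\ (a_i-b_i)(f_i(a)-f_i(b))>0, \tag{3}$$

$$f_i(a)\ge0\ \Longrightarrow\ a_i\ge\gamma. \tag{4}$$

By (3), $f$ is a $P$-function. Fix $\sigma\ne-e$ and put $\mu(x)=\min_i\sigma_if_i(x)$. Let $S$ be a finite set on which $\mu\le0$. We must show that $S$ is not a certificate.

Let $p_t$ be the flow on $\mathbf R^n_+$ of the system

$$\dot x_i=-\sigma_i\min\{1,x_i/\gamma\},\qquad i\in N .$$

It acts on each coordinate by a strictly increasing map which fixes $0$. Each coordinate moves with speed at most one, and with speed exactly one while it is at least $\gamma$. We claim that

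$$\mu(x)\le0,\ \tau>0\ \Longrightarrow\ \mu(p_\tau x)<0. \tag{5}$$

Choose $k$ with $\sigma_kf_k(x)\le0$. If $\sigma_k=1$ and $(p_\tau x)_k<\gamma$, then $f_k(p_\tau x)<0$ by (4). In the remaining cases the $k$-th coordinate has unit speed throughout $[0,\tau]$; for $\sigma_k=-1$ this follows from (4). Then

$$\sigma_kf_k(p_\tau x)\le\sigma_kf_k(x)-\tau+\kappa\tau<0,$$

which proves (5).

Some $\sigma_k$ equals $1$, and the corresponding coordinate eventually falls below $\gamma$. Hence

$$t(x)=\min\{t\ge0:\mu(p_tx)\le0\}$$

is finite. By (5), the set $\{t(x)>s\}$ equals $\{\mu(p_sx)>0\}$ for $s\geq0$, and $\{t(x)<s\}$ equals $\{\mu(p_sx)<0\}$ for $s>0$. These sets are open, so $t(\cdot)$ is continuous. Therefore $G(x)=f(p_{t(x)}x)$ is continuous, and $G=f$ on $S$.

We show that $G$ is a $P_0$-function. Let $x\ne y$, with $\tau=t(x)-t(y)\ge0$. Put

$$a=p_{t(x)}x,\qquad b=p_{t(y)}y,\qquad b'=p_\tau b=p_{t(x)}y,\qquad r=\|a-b\| .$$

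Then $G(x)-G(y)=f(a)-f(b)$ and $\|b-b'\|\le\tau$. Also $x_i-y_i$ has the same sign as $a_i-b'_i$.

If $r>\tau$, take $i$ with $|a_i-b_i|=r$. Then $a_i-b'_i$ has the sign of $a_i-b_i$, and $i$ is good by (3).

If $r\le\tau$, then $\tau>0$, since otherwise $a=b'$ and $x=y$. Thus $t(x)>0$ and $\mu(a)=0$. Choose $k$ with $\sigma_kf_k(b)\le0$. Since $\sigma_kf_k(a)\ge0$,

$$\sigma_k(f_k(a)-f_k(b))\ge0. \tag{6}$$

So $k$ is good provided that $\sigma_k(a_k-b'_k)>0$. Suppose the contrary. By (4), we have $b_k\ge\gamma$ if $\sigma_k=-1$, and $b'_k\ge a_k\ge\gamma$ if $\sigma_k=1$. In both cases the motion from $b_k$ to $b'_k$ has unit speed, so $\sigma_k(b_k-b'_k)=\tau$. Hence

$$\sigma_k(a_k-b_k)\le-\tau\le-r .$$

It follows that $|a_k-b_k|=r>0$, and (3) contradicts (6).

Finally, for $0<\delta<\gamma$ let $g=G-\delta\sigma$. This is a continuous $P_0$-function within $\delta$ of $f$ on $S$. Suppose that $x$ solves $NCP(g)$, and put $a=p_{t(x)}x$. Since $\mu(a)\le0$, some $k$ has $\sigma_kg_k(x)\le-\delta$. As $g(x)\ge0$, we must have $\sigma_k=-1$ and $g_k(x)>0$. Thus $x_k=0$, and so $a_k=0$. But then

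$$g_k(x)=-T_k(a)+\delta<0,$$

a contradiction. Since $\delta$ is arbitrarily small, $S$ is not a certificate. □

## 5. Application to the Generalized Linear Complementarity Problem

Let $M$ be a vertical block matrix with blocks $M^1,\dots,M^n$, each with $n$ columns, and let $q=(q^1,\dots,q^n)$ be partitioned in the same way. The problem $GLCP(M,q)$ of Cottle and Dantzig [3] is $NCP(f)$ with

$$f_j(x)=\min_i\,(M^jx+q^j)_i,\qquad j\in N .$$

We write $c(M,q)=c(f)$. The ordinary linear problem is the case of one row in each block.

We assume that $M$ is a *vertical $P$-matrix*. This means that choosing one row from each block, in order, always gives a matrix with positive principal minors. We recall two standard consequences (compare [3, 4]).

First, by multilinearity, any matrix whose $j$-th row is a convex combination of the rows of $M^j$, for every $j$, is a $P$-matrix. Each difference $f(x)-f(y)$ equals such a matrix applied to $x-y$. So $f$ is a $P$-function.

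Second, for each nonempty $A\subset N$,

$$\text{there is } v\ge0 \text{ with support } A \text{ such that } M^jv>0 \text{ for all } j\in A. \tag{7}$$

Otherwise Ville's theorem of the alternative gives $y^j\ge0$ $(j\in A)$, not all zero, such that $\sum_j(y^j)^TM^j\le0$ in the columns indexed by $A$. Normalizing the nonzero $y^j$ and discarding the other indices, we obtain a $P$-matrix $Q$ and a vector $z>0$ with $Q^Tz\le0$. This is impossible.

Put $\varphi_j(v)=\min_i(M^jv)_i$.

**LEMMA 8.** *Suppose that for each nonempty $A\subset N$ there is $v^A\ge0$ with the following properties. For $j\in A$, $\varphi_j(v^A)>0$. For $j\notin A$, either $\varphi_j(v^A)>0$ and $v^A_j=0$, or $\varphi_j(v^A)<0$ and $v^A_j>0$. Then $c(M,q)\le2^n-1$ for every $q$.*

*Proof.* For all $t$ beyond some $t_0>0$ and all $A$, the vector $f(tv^A)$ has the signs of $\varphi(v^A)$. Let all nonzero coordinates of the vectors $v^A$ lie in $[a,b]$, where $a>0$. Choose $t_1,\dots,t_n>t_0$ with $at_r\ge bt_{r+1}$ for $r<n$, and put $u^A=t_{|A|}v^A$. If $|A|=r$, then

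$$\Sigma(u^A)\supset\{x\ge0:\ x_i\ge bt_r\ (i\in A),\ \ x_j\le at_r\ (j\notin A)\}.$$

Let $x\geq0$ with $\|x\|\ge bt_1$, and order its coordinates as $x_{(1)}\ge\dots\ge x_{(n)}$. Take the least $r$ such that $r=n$ or $x_{(r+1)}\le at_r$. Then $x_{(r)}\ge bt_r$. For $r=1$ this is our assumption, and for $r>1$ we have $x_{(r)}>at_{r-1}\ge bt_r$. So $x\in\Sigma(u^A)$, where $A$ indexes the $r$ largest coordinates. Theorem 1 now applies. □

**THEOREM 9.** *Let $M$ be a vertical $P$-matrix.*

(a) *If $M$ has no zero entry, then $c(M,q)\le2^n-1$ for every $q$.*

(b) *If, for each $j$, the entries of $M^j$ outside column $j$ are nonpositive, and $q<0$, then $c(M,q)\ge2^n-1$.*

*In particular, $c(M,q)=2^n-1$ when the entries in* (b) *are negative and $q<0$.*

*Proof.* (a) Given $A$, take $v$ as in (7). No row of $M$ vanishes on the columns $A$. So, after a small change of $v_A$, no component of $Mv$ is zero. Put

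$$v^A=v+\eta\sum_{j:\ \varphi_j(v)<0}e_j .$$

For small $\eta>0$ the signs of $\varphi$ are unchanged, and Lemma 8 applies.

(b) By (7) there is $d>0$ with $Md>0$. Let $\Delta=\operatorname{diag}(d)$, and let $\omega>0$ exceed all entries of $M\Delta$. Replacing $f(x)$ by $f(\Delta x)/\omega$ does not change $c(f)$.

Put $T(x)=x-f(\Delta x)/\omega$. Each $T_j$ is a maximum of finitely many affine functions. These have nonnegative coefficients with sums $1-(M^jd)_i/\omega<1$, and constant terms $-q^j_i/\omega>0$. Hence Theorem 7 applies.

For the last assertion, note that the entries in column $j$ of $M^j$ are positive, so both (a) and (b) apply. □

Recall that a *Minkowski matrix* is a square $P$-matrix with nonpositive off-diagonal entries. Its inverse is nonnegative, and is positive if the matrix is irreducible [2].

**COROLLARY 10.** *If $M$ is an $n\times n$ Minkowski matrix and $q<0$, then*

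$$c(M,q)=\begin{cases}2^n-1&\text{if } M \text{ is irreducible},\\ \infty&\text{if } M\text{ is reducible}.\end{cases}$$

*Proof.* The solution $-M^{-1}q$ is positive, so the reducible case follows from Corollary 6. In the irreducible case, the vectors

$$v^A=M^{-1}\Big(\sum_{j\in A}e_j-\eta\sum_{j\notin A}e_j\Big)$$

are positive for small $\eta>0$. Lemma 8 gives the upper bound, and Theorem 9(b) gives the lower bound. □

**EXAMPLE.** Let $M=\operatorname{tridiag}(-1,2,-1)$ and $q=-e$. If the function is known to be monotone, one strictly feasible point proves solvability, by Moré's theorem. If it is known only to be a $P_0$-function, exactly $2^n-1$ points are needed.

**REMARK.** By Corollary 10, the bound $2^{n+1}-2$ of Corollary 6 cannot be lowered below $2^n-1$, even for affine functions. We do not know the best bound between these two numbers. We have also not characterized the existence of certificates for functions which are merely continuous.
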